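# ESTIMATING THE COMPONENTS OF A MISSPECIFIED CONCAVE EXTENDED LINEAR MODEL: ORACLE RATES AND THEIR LIMITS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Consider a possibly misspecified concave extended linear model whose ANOVA terms involve at most $d$ nonparametric variables. Suppose the components of the best approximation are $p$-smooth, and the log-likelihood obeys second moment bounds and has a nondegenerate, Lipschitz expected Hessian. No smoothness is required of the covariate distribution or of what the model omits. We show that a $q$-smooth component ($q\ge p$) with $k$ nonparametric variables can be estimated at the oracle rate $n^{-q/(2q+k)}$ when $p/d\ge q/(2q+k)$, and at the rate $n^{-p/d}\exp(-c\sqrt{\log n})$ otherwise. In generalized regression both rates are minimax, the second up to the value of $c$, provided the model omits the interaction of the component with some term made of $d$ nonparametric variables. In that context the coefficients of a partly linear model are therefore root-$n$ estimable if and only if $p\ge d/2$. For $p>d/2$ we construct asymptotically normal estimates of such coefficients. The upper bounds also cover counting process regression with internal covariates and conditional density estimation.

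*Key words and phrases:* Counting process, functional ANOVA model, minimax lower bound, model misspecification, oracle rate, partly linear model, rough design.

## 1. Introduction

A concave extended linear model describes an unknown function through a concave log-likelihood and a linear model space $\mathbb H$. Building on Stone (1994), Huang (2001) showed that one argument gives the rate of convergence of the spline maximum likelihood estimate in regression, hazard regression, conditional density estimation and related problems. The model need not be correct. The target is the best approximation $\eta^*$, which maximizes the expected log-likelihood over $\mathbb H$. In a structural model, $\eta^*$ is a sum of linear terms, main effects and interactions. If these involve at most $d$ nonparametric variables and are $p$-smooth with $p>d/2$, the $L_2$ rate is $n^{-p/(2p+d)}$. The covariate density need only be bounded away from zero and infinity.

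Structural models are usually fitted for the sake of their components. Corollary 2.2 of Huang (2001) gives each component the rate of the whole function, so that even a coefficient in a partly linear additive model receives only the rate $n^{-p/(2p+1)}$. If everything else were known, a $q$-smooth component with $k$ nonparametric variables could be estimated at the *oracle rate* $n^{-q/(2q+k)}$. Can this rate be reached when the model may be wrong and the covariate density is merely bounded? If not, what takes its place? Does misspecification, which leaves the overall rate unchanged, affect the rates of the components?

Under conditions that hold in each of the contexts just named, we attain the oracle rate whenever
$$p/d\ \ge\ q/(2q+k). \tag{1.1}$$
This includes every component in the range $p>d/2$. When (1.1) fails, we attain $n^{-p/d}\exp(-c\sqrt{\log n})$. In generalized regression we prove lower bounds of the same form, under a condition on the component that holds for every maximal term violating (1.1). Hence (1.1) cannot be weakened in a general theory. We also show by examples that misspecification can change the minimax exponent, and that maximum likelihood can miss an attainable root-$n$ rate for every choice of up to $n$ equally spaced knots.

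Oracle rates in correctly specified additive models have been studied by Horowitz and Mammen (2004), van de Geer and Muro (2015) and, closest to this paper, Wahl (2014), who treats least squares with nuisance components much rougher than the target. Root-$n$ results for correctly specified partly linear models include Donald and Newey (1994) and Chen (1995). Liu, Mukherjee, Newey and Robins (2017) and Hirshberg and Wager (2021) estimate certain scalar functionals at rate $n^{-1/2}$ without smoothness of the design. More recently, Huang and Su (2021) extended the overall rates to penalized splines, Cho and Liu (2026) studied inference on effects in tensor product Sobolev spaces, and Ferrere, Gamboa and Loubes (2026) studied additive regression with unknown design. To our knowledge, neither the sufficiency of (1.1) for misspecified likelihood models nor its necessity has been established.

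Our estimate linearizes the likelihood at a pilot and takes gradient steps on growing spaces, with fresh data at each step. Growing spaces are used in this way in cascadic multigrid (Bornemann and Deuflhard (1996)) and sieve stochastic gradient descent (Zhang and Simon (2022)). Here the dimension is pushed to the order of $n$ and beyond. The iterate is then not a useful estimate of the whole function, but each linear functional of it has small variance. Unbiased estimation of polynomials in an unknown Gram operator goes back to Robins, Li, Tchetgen and van der Vaart (2008); see also Kong and Valiant (2018). The lower bound uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2019). An exponent analogous to $p/d$ was conjectured by Robins et al. (2008) for doubly robust scalar functionals. We recall recent announcements on that conjecture involving a factor $\exp(-c\sqrt{\log n})$, although we cannot supply a reference, and we claim no priority for the form of that factor.

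Section 2 states the general results. Section 3 treats generalized regression and contains the lower bounds. Section 4 treats counting processes and conditional densities. The main proofs are in the Appendices.

**Notation.** We write $\|\cdot\|_a$ for the $L_a$ norm relative to Lebesgue measure, $\|\cdot\|=\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle$ for the corresponding inner product. The supremum norm is $\|\cdot\|_\infty$. For $p=m+\beta$ with $m$ an integer and $0<\beta\le1$, the Hölder norm $\|g\|_{(p)}$ is the sum of the supremum norms of the derivatives of order at most $m$ and the $\beta$-Hölder constants of those of order $m$. The symbol $E_n$ denotes a sample average. The letters $c,C$ denote positive constants that may change between occurrences, $a_n\lesssim b_n$ means $a_n\le Cb_n$, and $a_n\asymp b_n$ means $a_n\lesssim b_n\lesssim a_n$.

## 2. Description of Main Results

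### 2.1. Setting and conditions

**Model space.** Let $\mathcal U=[0,1]^L$. Each coordinate $i$ is either *linear*, with $\mathbb H_i$ the affine functions on $[0,1]$, or *nonparametric*, with $\mathbb H_i=L_2[0,1]$. Let $\mathcal S$ be a collection of subsets of $\{1,\dots,L\}$ that is closed under taking subsets. For $s\in\mathcal S$, let $\mathbb H_s$ be the tensor product of the $\mathbb H_i$, $i\in s$, and let $d_s$ be the number of nonparametric coordinates in $s$. Assume $d=\max_s d_s\ge1$.

Put $\mathbb L_s=\sum_{r\subsetneq s}\mathbb H_r$, with $\mathbb L_\emptyset=\{0\}$. Let $I_i$ integrate out the $i$th coordinate, and let $\Pi_i$ project onto $\mathbb H_i$ in that coordinate. Then
$$D_s=\prod_{i\in s}(\Pi_i-I_i)\prod_{i\notin s}I_i$$
is the orthogonal projection of $L_2(\mathcal U)$ onto $\mathbb H_s\ominus\mathbb L_s$. The model space is $\mathbb H=\bigoplus_{s\in\mathcal S_1}D_sL_2$, where $\mathcal S_1\subset\mathcal S$. Ordinarily $\mathcal S_1=\mathcal S$, so that $\mathbb H=\sum_s\mathbb H_s$. In density problems the unidentifiable terms are left out of $\mathcal S_1$.

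**Likelihood.** We observe $n$ independent copies of $\mathbf W$. The log-likelihood $l(\eta,\mathbf W)$, which may be a pseudo-likelihood, is concave in $\eta$ and twice continuously differentiable on each finite-dimensional space of bounded functions in $\mathbb H$. Its directional derivatives are written $\dot l_\eta[g]$ and $\ddot l_\eta[g,v]$.

Fix constants $M,R>0$ and $q\ge p>0$. Set $\gamma=p/d$ and $\Theta=\{\eta\in\mathbb H:\|\eta\|_{(p)}\le R\}$. A symmetric bilinear form $\mu$, determined by $\mathbf W$, is called *regular* on a space if, for bounded $g,v$ in that space,
$$E\mu[g,g]\ge\|g\|^2/M,\qquad |E\mu[g,v]|\le M\min\{\|g\|\|v\|,\ \|g\|_\infty\|v\|_1\},$$
$$E\sup_{\|v\|_\infty\le1}\mu[g,v]^2\le M\|g\|^2 .$$
The basic example is $\mu[g,v]=g(\mathbf X)v(\mathbf X)$, where the density of $\mathbf X$ is bounded away from zero and infinity.

**Components.** Fix a known form $\mu$ that is regular on $\sum_s\mathbb H_s$. Each $\eta\in\mathbb H$ is uniquely a sum $\sum_{s\in\mathcal S}\eta_s$ in which $\eta_s\in\mathbb H_s$ is orthogonal to $\mathbb L_s$ for the inner product $E\mu$ (see Appendix B). This covers the theoretical ANOVA decompositions of Huang (2001), which depend on the unknown distribution. It also covers the Lebesgue decomposition, for which $\mu[g,v]=\langle g,v\rangle$.

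**Condition 2.1.** The best approximation $\eta^*$ satisfies $E\dot l_{\eta^*}[g]=0$ for all bounded $g\in\mathbb H$, and $\sum_s\|\eta_s^*\|_{(p)}\le R$.

**Condition 2.2.** For $\eta,\eta'\in\Theta$ and bounded $g,v\in\mathbb H$:

(i) $E\dot l_\eta[g]^2\le M\|g\|^2$, and $|l(\eta,\mathbf W)-l(\eta',\mathbf W)|\le F(\mathbf W)\|\eta-\eta'\|_\infty$ for a function $F$ with $EF^2\le M$;

(ii) $-\ddot l_\eta$ is regular on $\mathbb H$;

(iii) $|E\ddot l_\eta[g,v]-E\ddot l_{\eta'}[g,v]|\le M\|g\|\,\|v\|_4\,\|\eta-\eta'\|_4$.

Except in Theorem 2.3, all bounds are uniform over the distributions satisfying these conditions with the same constants. The estimates may depend on the constants.

### 2.2. Rates of convergence

The first theorem converts the data into a noisy observation of each component, with a noise covariance no larger in order than that of white noise.

**Theorem 2.1.** *Suppose Conditions 2.1 and 2.2 hold. There are estimates $\tilde\eta_s\in\mathbb H_s$, $s\in\mathcal S$, such that $\tilde\eta_s=\eta_s^*+Z_s+B_s$, where*
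$$E\langle g,Z_s\rangle=0,\qquad E\langle g,Z_s\rangle^2\le C\|g\|^2/n\qquad\text{for all }g\in L_2,$$
*and $\|B_s\|=O_P(n^{-p/d}+n^{-2p/(2p+d)})$.*

The second term in the bound for $B_s$ is at most $n^{-1/2}$ if $p\ge d/2$, and is smaller than the first term if $p<d/2$.

From now on, fix $s\in\mathcal S$ and write $k=d_s$ and $\kappa=q/(2q+k)$. The next theorem is our main upper bound.

**Theorem 2.2.** *Suppose Conditions 2.1 and 2.2 hold and $\|\eta^*_s\|_{(q)}\le R$. There are an estimate $\hat\eta_s$ and a constant $c>0$ such that*
$$\|\hat\eta_s-\eta_s^*\|=\begin{cases}O_P(n^{-\kappa}),& p/d\ge\kappa,\\[2pt] O_P\big(n^{-p/d}e^{-c\sqrt{\log n}}\big),& p/d<\kappa.\end{cases}$$

**Partly linear models.** A linear term has $k=0$ and $\kappa=1/2$. Its coefficient is estimable at rate $n^{-1/2}$ when $p\ge d/2$, including the boundary.

**Functional ANOVA models.** Take $q=p$. A term in $k$ variables has its own rate $n^{-p/(2p+k)}$ when $2p+k\ge d$. With Lipschitz components, for instance, main effects are estimable at rate $n^{-1/3}$ in the presence of three-factor interactions.

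**Additive models.** A twice differentiable component is estimable at rate $n^{-2/5}$ when the other components have Hölder exponent at least $2/5$.

### 2.3. Inference

Let $H$ be the operator on $\mathbb H$ with $\langle g,Hv\rangle=-E\ddot l_{\eta^*}[g,v]$. By Condition 2.2, $H$ is invertible and $\dot l_{\eta^*}$ extends continuously to a map from $\mathbb H$ to $L_2(P)$.

**Theorem 2.3.** *Fix a distribution satisfying Conditions 2.1 and 2.2 with $p>d/2$, and let $g\in\mathbb H$. There is an estimate $\hat T$ of $T=\langle g,\eta^*\rangle$, not depending on the distribution, such that*
$$\hat T-T=E_n\dot l_{\eta^*}[H^{-1}g]+o_P(n^{-1/2}).$$
*Hence $\sqrt n(\hat T-T)$ is asymptotically normal with mean zero and variance $E\dot l_{\eta^*}[H^{-1}g]^2$. This variance can be estimated consistently.*

In a partly linear model, $g=12(u_i-1/2)$ gives the coefficient of $u_i$. Sandwich confidence intervals are thus available although $H^{-1}g$ may have no smoothness.

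**Corollary 2.1.** *Under the assumptions of Theorem 2.2, suppose $p/d\ge2q/(4q+k)$. For each $\alpha>0$ there are a constant $C$ and a test of $\eta_s^*=0$ against $\|\eta_s^*\|\ge Cn^{-2q/(4q+k)}$ whose two error probabilities are at most $\alpha$ for large $n$.*

This is the optimal separation rate for a $k$-dimensional signal in white noise (Ingster and Suslina (2003)). The results of this section are proved in Appendices A and B.

## 3. Generalized Regression

Let $\mathbf W=(\mathbf X,Y)$, $\mathcal S_1=\mathcal S$ and
$$l(\eta,\mathbf W)=Y\eta(\mathbf X)-b(\eta(\mathbf X)),$$
where $b$ is real analytic on $\mathbb R$ and $b''>0$. This includes least squares, logistic and Poisson regression. Components are defined by either $\mu[g,v]=g(\mathbf X)v(\mathbf X)$ or the Lebesgue inner product.

Suppose the density $f$ of $\mathbf X$ is bounded away from zero and infinity and $E(Y^2|\mathbf X)$ is bounded. Since $-\ddot l_\eta[g,v]=b''(\eta(\mathbf X))g(\mathbf X)v(\mathbf X)$, Condition 2.2 follows from Hölder's inequality, with $F=|Y|+\max_{|x|\le R}|b'(x)|$.

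Fix $y_0<b'(0)<y_1$. Let $\mathcal P$ be the class of distributions for which $Y\in\{y_0,y_1\}$, $1/2\le f\le2$, Condition 2.1 holds and $\|\eta_s^*\|_{(q)}\le R$. Theorem 2.2 holds uniformly on $\mathcal P$, and lower bounds for $\mathcal P$ carry over to every larger class.

**Condition 3.1.** There is a set $t\in\mathcal S$, consisting of $d$ nonparametric coordinates, such that $s\cup t\notin\mathcal S$. If $q>p$, then also $s\cap t=\emptyset$.

When $q=p$, this holds for every maximal $s\in\mathcal S$ with $k<d$. It then also holds for every nonempty $s$ in the model with all interactions of order at most $d$ among $L>d$ nonparametric variables. For any $q$, it holds for the linear terms of a partly linear model and for the main effects of an additive model with at least two nonparametric terms. Some such condition is needed, because the theoretical constant term in least squares is $EY$, which is always root-$n$ estimable.

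Put $\psi(\mathbf u)=\prod_{i\in s}(2u_i-1)$.

**Theorem 3.1.** *Suppose Condition 3.1 holds. There are constants $c,C>0$ such that, with infima over all estimates,*
$$\liminf_n\ \inf_{\hat\eta_s}\sup_{P\in\mathcal P}P\big(\|\hat\eta_s-\eta_s^*\|\ge cn^{-\kappa}\big)>0, \tag{3.1}$$
$$\liminf_n\ \inf_{\hat T}\sup_{P\in\mathcal P}P\big(|\hat T-\langle\psi,\eta_s^*\rangle|\ge n^{-p/d}e^{-C\sqrt{\log n}}\big)\ge\tfrac12. \tag{3.2}$$
*Consequently, the oracle rate is attainable on $\mathcal P$ if and only if $p/d\ge\kappa$. If $p/d<\kappa$, the minimax rate lies between $n^{-p/d}e^{-C\sqrt{\log n}}$ and $n^{-p/d}e^{-c\sqrt{\log n}}$.*

The proof is in Appendix C. For a linear main effect, $\langle\psi,\eta_s^*\rangle$ is a fixed multiple of its coefficient.

**Remark 3.1.** Misspecification changes the exponent. Let $\xi=2u_1-1$, and suppose it is known that $E(Y|\mathbf X)=\beta\xi+g(\mathbf z)$, where $\mathbf z\in[0,1]^d$, $p\le1$ and $p<d/2$. The pairing device of Robins et al. (2008) then applies. Divide $[0,1]^d$ into $N\asymp n^{2d/(2p+d)}$ cubes. With probability tending to one, the number of cubes holding at least two observations is of order $n^2/N$. Take one pair from each, and regress the differences of $Y$ on those of $\xi$. Since $\mathrm{Var}(\xi|\mathbf z)$ is bounded below, the error is
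$$O_P(N^{1/2}/n+N^{-p/d})=O_P(n^{-2p/(2p+d)}).$$
This is smaller than the bound in (3.2) by a power of $n$.

The next result shows that retuning the maximum likelihood estimate does not give Theorem 2.2. It is proved in Appendix D. Part of the obstruction is a many-covariates bias of the kind studied by Cattaneo, Jansson and Ma (2019).

**Proposition 3.1.** *Let $\mathbb H=\{\beta\xi+g(u_2)\}$, $s=\{1\}$, $b(x)=x^2/2$, $Y\in\{-1,1\}$ and $p<1$. Let $\hat\beta$ be the least squares estimate when $g$ is fitted by a step function on $J_n$ equal intervals. There is $c>0$ such that, for every sequence $2\le J_n\le n$,*
$$\sup_{P\in\mathcal P}P\big(|\hat\beta-\beta^*|\ge cn^{-p/(p+1)}\big)\to1 .$$

For $1/2\le p<1$ this estimate misses the rate $n^{-1/2}$, which Theorem 2.2 attains.

## 4. Counting Process Regression and Conditional Density Estimation

**Counting process regression.** Let $N$ be a counting process on $[0,1]$ with predictable at-risk indicator $Y(t)$ and predictable, possibly internal, covariates $\mathbf X(t)\in[0,1]^{L-1}$. With functions evaluated at $(t,\mathbf X(t))$, set
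$$l(\eta,\mathbf W)=\int\eta\,dN-\int Ye^\eta\,dt,\qquad \mu[g,v]=\int Ygv\,dt .$$

**Condition 4.1.** The intensity of $N$ is $Y(t)\lambda(t)$ for a bounded predictable process $\lambda$. The measure $P(Y(t)=1,\mathbf X(t)\in\cdot)$ has a density bounded away from zero and infinity, uniformly in $t$.

The process $\lambda$ may depend on the whole past.

**Conditional density estimation.** Write $\mathbf u=(\mathbf x,\mathbf y)$, and let $\mathcal S_1$ consist of the members of $\mathcal S$ that contain a coordinate of $\mathbf y$. Set
$$l(\eta,\mathbf W)=\eta(\mathbf X,\mathbf Y)-\log\int e^{\eta(\mathbf X,\mathbf y)}d\mathbf y,\qquad \mu[g,v]=(gv)(\mathbf X,\mathbf Y).$$

**Condition 4.2.** The vector $(\mathbf X,\mathbf Y)$ has a density on $\mathcal U$ lying between two positive constants.

**Theorem 4.1.** *Suppose Condition 2.1 holds, together with Condition 4.1 or 4.2 in the respective context. Then $\mu$ is regular and Condition 2.2 holds, so the results of Section 2 apply.*

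**Proof.** For counting processes, $E\int Y|g|\,dt\asymp\|g\|_1$. Writing $N$ as a martingale plus its compensator gives
$$E\Big(\int g\,dN\Big)^2\le2E\int Y\lambda g^2dt+2E\Big(\int Y\lambda|g|\,dt\Big)^2\lesssim\|g\|^2 .$$
This proves (i), with $F=N(1)+e^R$. Since $-\ddot l_\eta[g,v]=\int Ye^\eta gv\,dt$, parts (ii) and (iii) and the regularity of $\mu$ follow from Hölder's inequality.

For conditional densities, let $E_\eta$ refer to the density proportional to $e^{\eta(\mathbf X,\cdot)}$, which lies between $e^{-2R}$ and $e^{2R}$. Then $\dot l_\eta[g]=g(\mathbf X,\mathbf Y)-E_\eta g$, which gives (i) with $F=2$. Next, $-\ddot l_\eta[g,v]=\mathrm{Cov}_\eta(g,v)$, whose absolute value is at most $2\|v\|_\infty E_\eta|g|$. Members of $\mathbb H$ integrate to zero in $\mathbf y$, so $\mathrm{Var}_\eta(g)\asymp\int g^2(\mathbf X,\mathbf y)\,d\mathbf y$. These facts give (ii). The third derivative of $l$ is minus a third joint central moment under $E_\eta$, so Hölder's inequality with exponents $2,4,4$ gives (iii). Finally, $\mu$ is the basic example of Section 2.1. ∎

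## 5. Conclusion

The overall rate in a concave extended linear model is set by its largest interaction. Under Conditions 2.1 and 2.2, each component can be estimated at the rate set by its own dimension and smoothness, as long as that rate is no faster than $n^{-p/d}$. In generalized regression under Condition 3.1, the unknown design and the misspecification together prevent any improvement on $n^{-p/d}$ by a power of $n$.

We have not matched the constants in the factor $\exp(-c\sqrt{\log n})$, and we do not claim the lower bound in the contexts of Section 4. The estimates use known smoothness, and the computational cost of the pilot has not been considered.

## Appendix A. A linear problem

Let $Q_j$ be the orthogonal projection onto piecewise polynomials of coordinate degree $\lceil q\rceil$ on the dyadic grid of mesh $2^{-j}$, and put $N_j=2^{jd}$. In one dimension the range of $Q_j$ contains the affine functions, so $Q_j$ commutes with every $D_r$. Both operators are bounded on $L_1$, $L_2$ and $L_\infty$, uniformly in $j$, and $D_r$ is bounded in Hölder norms. Scaling and Taylor's theorem give, for $g\in\mathbb H_r$ and $a\in\{p,q\}$,
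$$\dim Q_j\mathbb H_r\asymp2^{jd_r},\qquad\|Q_jg\|_\infty\lesssim2^{jd_r/2}\|g\|,\qquad\|g-Q_jg\|_\infty\lesssim2^{-ja}\|g\|_{(a)}. \tag{A.1}$$

Let $\mathbb K$ be a fixed finite Cartesian product of spaces of the form $\bigoplus_{r\in\mathcal R}D_rL_2$ with $\mathcal R\subset\mathcal S$. Let $Q_j$ act on each factor. By (A.1), $\dim Q_j\mathbb K\lesssim N_j$, and $\|g\|_\infty^2\lesssim N_j\|g\|^2$ on $Q_j\mathbb K$. Suppose each observation determines a linear form $\mathsf S$ and a bilinear form $\mathsf A$, not necessarily symmetric, on the bounded members of $\mathbb K$.

**Condition A.1.** (i) $E\mathsf A[g,v]=\langle g,Av\rangle$, where $\|A\|\lesssim1$, $\|g\|^2\lesssim\langle g,Ag\rangle$ and $|\langle g,Av\rangle|\lesssim\|g\|_\infty\|v\|_1$.

(ii) Each of $E\mathsf S[g]^2$, $E\sup_{\|v\|_\infty\le1}\mathsf A[g,v]^2$ and $E\sup_{\|v\|_\infty\le1}\mathsf A[v,g]^2$ is at most $C\|g\|^2$.

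(iii) $E\mathsf S[g]=\langle g,Au+\Delta\rangle$, where $u,\Delta\in\mathbb K$ and $\|u\|_{(p)}\lesssim1$.

These assumptions imply $\|\Delta\|\lesssim1$.

**Theorem A.1.** *Suppose Condition A.1 holds.*

(a) *There is an estimate $\tilde u=u+Z+B$ with $EZ=0$, $E\langle g,Z\rangle^2\lesssim\|g\|^2/n$ and $E\|B\|^2\lesssim n^{-2\gamma}+\|\Delta\|^2$.*

(b) *For each $\epsilon>0$ there are $c>0$ and an estimate $\bar u$ with the following property. If $G:\mathbb R^m\to\mathbb K$ is linear, $\|Gx\|\lesssim|x|$ and $\|Gx\|_\infty\lesssim m^{1/2}|x|$, then*
$$E|G^*(\bar u-u)|^2\lesssim mn^{\epsilon-1}+n^{-2\gamma}e^{-c\sqrt{\log n}}+\|\Delta\|^2 .$$

**Proof.** By (i), there are constants $\omega>0$ and $\varrho<1$ with $\|I-\omega A\|\le\varrho$. Put $T_j=Q_j(I-\omega A)Q_j$. A *step at level $j$* uses a fresh batch of $n'$ observations to replace $v\in Q_j\mathbb K$ by the element $v'\in Q_j\mathbb K$ given by
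$$\langle g,v'\rangle=\langle g,v\rangle+\omega E_{n'}\{\mathsf S[g]-\mathsf A[g,v]\},\qquad g\in Q_j\mathbb K .$$
Let $\zeta$ and $\Xi v$ be the members of $Q_j\mathbb K$ representing $(E_{n'}-E)\mathsf S[\cdot]$ and $(E_{n'}-E)\mathsf A[\cdot,v]$. Then
$$v'-Q_ju=T_j(v-Q_ju)+e_j+\omega(\zeta-\Xi v), \tag{A.2}$$
where $e_j=\omega Q_j\{A(u-Q_ju)+\Delta\}$ satisfies $\|e_j\|\lesssim2^{-jp}+\|\Delta\|$. For fixed $g,v\in Q_j\mathbb K$, (ii) gives
$$\begin{aligned}n'E\langle g,\zeta\rangle^2&\lesssim\|g\|^2,& n'E\langle g,\Xi v\rangle^2&\lesssim\|g\|^2\|v\|_\infty^2,\\ n'E\|\Xi v\|^2&\lesssim N_j\|v\|^2,& n'E\|\Xi^*g\|^2&\lesssim N_j\|g\|^2.\end{aligned} \tag{A.3}$$

(a) Start at level $0$ with $v=0$. We maintain a decomposition $v=Q_ju+Z+B$, initially with $Z=0$. On passing from level $j-1$ to level $j$, add $(Q_{j-1}-Q_j)u$ to $B$. During a step, split (A.2) as
$$Z'=T_jZ+\omega(\zeta-\Xi Q_ju-\Xi Z),\qquad B'=T_jB-\omega\Xi B+e_j .$$
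The terms containing $\zeta$ or $\Xi$ have mean zero given the past, so $EZ=0$ throughout. Put $\sigma^2=\sup_{\|g\|\le1}E\langle g,Z\rangle^2$ and $\beta^2=E\|B\|^2$. Since $Z$ is independent of the new batch,
$$E\langle g,\Xi Z\rangle^2=E\langle\Xi^*g,Z\rangle^2\le\sigma^2E\|\Xi^*g\|^2 .$$
Together with (A.3) and $\|Q_ju\|_\infty\lesssim1$, this yields
$$\sigma'^2\le(\varrho^2+CN_j/n')\sigma^2+C/n',\qquad\beta'\le(\varrho^2+CN_j/n')^{1/2}\beta+\|e_j\| .$$

Take $n'=C_0N_j$, with the integer $C_0$ so large that $\varrho_1^2=\varrho^2+C/C_0<1$. At each level take $\nu$ steps, where $\varrho_1^\nu\le2^{-1-d-p}$. The values at the end of level $j$ then satisfy
$$\sigma_j^2\le2^{-1-d}\sigma_{j-1}^2+C/N_j,\qquad\beta_j\le2^{-1-p}\beta_{j-1}+C(2^{-jp}+\|\Delta\|).$$
By induction, $\sigma_j^2\lesssim1/N_j$ and $\beta_j\lesssim2^{-jp}+\|\Delta\|$. Stop at the largest $j_0$ with $\nu C_0\sum_{j\le j_0}N_j\le n$, so that $N_{j_0}\asymp n$. Absorbing $Q_{j_0}u-u$ into $B$ proves (a). Since $\dim Q_{j_0}\mathbb K\lesssim n$, we also have $E\|\tilde u\|^2\lesssim1$.

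(b) Compute $v_0=\tilde u$ from half of the sample. Put $K=\lfloor(\epsilon\log n/d)^{1/2}\rfloor$ and $j=j_0+K$. Take $K$ steps at level $j$ with $n'=\lfloor n/(2K)\rfloor$, obtaining $v_1,\dots,v_K$, and set $\bar u=v_K$. Writing $T=T_j$, we get from (A.2) that
$$\bar u-Q_ju=T^K(v_0-Q_ju)+\sum_{i=1}^KT^{K-i}e_j+\omega\sum_{i=1}^KT^{K-i}(\zeta_i-\Xi_iv_{i-1}).$$
Apply $G^*$. By (a), the first term has mean square at most $C(m/n+\varrho^{2K}n^{-2\gamma}+\|\Delta\|^2)$. The second term and $u-Q_ju$ have norms at most $C(2^{-pK}n^{-\gamma}+\|\Delta\|)$.

For the last term, note that $N_j/n'\lesssim K2^{dK}$. Hence (A.2) and (A.3) give $1+E\|v_i\|^2\le CK2^{dK}(1+E\|v_{i-1}\|^2)$, and so
$$1+E\|v_i\|^2\lesssim(CK2^{dK})^K,\qquad i\le K.$$
The orthogonal projection onto $Q_j\mathbb K$ is bounded on $L_1$ and $L_\infty$. By (i) and duality, it follows that $\|T^*g\|_\infty\le C\|g\|_\infty$. Thus $G_i=(T^*)^{K-i}Q_jG$ satisfies $\|G_ix\|\lesssim|x|$ and $\|G_ix\|_\infty\lesssim C^Km^{1/2}|x|$. For fixed $v$, (ii) now gives
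$$n'E|G_i^*(\zeta_i-\Xi_iv)|^2\lesssim m+E\sup_{|x|\le1}\mathsf A[G_ix,v]^2\lesssim C^{2K}m(1+\|v\|^2).$$
The summands are martingale differences, so the last term has mean square at most
$$(m/n)\exp\{dK^2\log2+O(K\log K)\}\lesssim mn^{\epsilon-1}.\qquad∎$$

## Appendix B. Proofs for Section 2

When a fixed number of operations each require fresh data, we split the sample into that many equal parts. This changes only constants.

### Linearization and the pilot

Fix $\eta_0\in\Theta$ and put $h=\eta^*-\eta_0$. By Condition 2.1,
$$E\dot l_{\eta_0}[g]=-\int_0^1E\ddot l_{\eta_0+ah}[g,h]\,da .$$
Since $\Theta$ is convex, Condition 2.2 implies Condition A.1 for the system
$$\mathbb K=\mathbb H,\quad\mathsf S=\dot l_{\eta_0},\quad\mathsf A=-\ddot l_{\eta_0},\quad u=h,\quad\text{with }\|\Delta\|\le M\|h\|_4^2. \tag{B.1}$$
The constants do not depend on $\eta_0$. We therefore need a pilot that is accurate in $L_4$.

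**Lemma B.1.** *Let $\epsilon_n=n^{-p/(2p+d)}$. There are $c>0$ and an estimate $\eta_0\in\Theta$ such that $\|\eta_0-\eta^*\|_4^2=O_P(\epsilon_n^2+n^{-\gamma-c})$.*

**Proof.** A Hölder ball of order $p$ in $d$ variables has supremum norm $\epsilon$-entropy $O(\epsilon^{-d/p})$; see Theorem 2.7.1 of van der Vaart and Wellner (1996). Applying this to the terms $D_r\eta$, we see that $\Theta$ has an $\epsilon_n$-net of log-cardinality $O(n\epsilon_n^2)$. Let $\eta^{(0)}$ maximize $E_nl$ over the net.

We have $|l(\eta)-l(\eta^*)|\le2RF$ on $\Theta$. By symmetrization and the sub-Gaussian maximal inequality, the maximum over the net of $|(E_n-E)\{l(\eta)-l(\eta^*)\}|$ has expectation $O(\epsilon_n)$. Also, $E\{l(\eta^*)-l(\eta)\}\asymp\|\eta-\eta^*\|^2$ on $\Theta$. Hence $\|\eta^{(0)}-\eta^*\|^2=O_P(\epsilon_n)$. By (A.1),
$$\|\eta^{(0)}-\eta^*\|_\infty\lesssim N_j^{1/2}\|\eta^{(0)}-\eta^*\|+N_j^{-\gamma}.$$
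Take $N_j\asymp\epsilon_n^{-1/2}$. For $\delta=n^{-c}$ with $c$ small enough, the compact set $\Theta_0=\{\eta\in\Theta:\|\eta-\eta^{(0)}\|_\infty\le\delta\}$ then contains $\eta^*$ with probability tending to one. We work on this event.

Given $\eta^{(i)}\in\Theta_0$, write $h_i=\eta^*-\eta^{(i)}$. Apply Theorem A.1(a) to (B.1) at $\eta^{(i)}$ on five fresh subsamples, obtaining $\tilde u_a=h_i+Z_a+B_a$ for $1\le a\le5$. Now take $N_j\asymp n\epsilon_n^2$, and let $\check\eta$ be the pointwise median of the five functions $Q_j(\eta^{(i)}+\tilde u_a)$. Then $|\check\eta-\eta^*|\le U+V$, where
$$U=\operatorname{med}_a|Q_jZ_a|+C\epsilon_n,\qquad V=\sum_a|Q_jB_a| .$$
Condition on the earlier data. At each point, $E(Q_jZ_a)^2\lesssim N_j/n\asymp\epsilon_n^2$ by (A.1). The median exceeds $x\epsilon_n$ only if three independent copies do, which has probability $O(x^{-6})$. Therefore
$$E\|U\|_4^4\lesssim\epsilon_n^4,\qquad E\|V\|^2\lesssim n^{-2\gamma}+\|h_i\|_4^4 .$$

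Put $\Psi(g)=\int\min(g^4,\delta^2g^2)$. This functional is increasing in $|g|$ and satisfies $\Psi(g+v)\le16\{\Psi(g)+\Psi(v)\}$. Let $\eta^{(i+1)}$ be a measurable minimizer of $\Psi(\eta-\check\eta)$ over $\Theta_0$. Since $\|h_{i+1}\|_\infty\le2\delta$,
$$\|h_{i+1}\|_4^4\le4\Psi(h_{i+1})\lesssim\Psi(\check\eta-\eta^*)\lesssim\|U\|_4^4+\delta^2\|V\|^2 .$$
Thus $\|h_{i+1}\|_4^2=O_P(\epsilon_n^2+\delta n^{-\gamma}+\delta\|h_i\|_4^2)$. The lemma follows after $\lceil1/c\rceil$ rounds. ∎

### Proof of Theorems 2.1 and 2.2

Since the inner product $E\mu$ is unknown, we add the orthogonality relations to the linear system. Let $\mathbb K=\mathbb H\times\prod_{r\in\mathcal S}\mathbb L_r$. For $v=(v_0,(v_r))\in\mathbb K$, define
$$C_rv=D_r\Big(v_0-\sum_{t\supsetneq r}v_t\Big)+v_r\in\mathbb H_r. \tag{B.2}$$
Then $\sum_rC_rv=v_0$. Conversely, every decomposition $v_0=\sum_r\eta_r$ with $\eta_r\in\mathbb H_r$ has the form (B.2) with $v_r=(I-D_r)\eta_r$. Orthogonality of $C_rv$ to $\mathbb L_r$ determines $v_r$ from $v_0$ and the $v_t$ with $t\supsetneq r$. This proves that the ANOVA decomposition exists and is unique. The maps $C_r$ and their adjoints are bounded on $L_1$, $L_2$ and $L_\infty$.

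Condition on the pilot $\eta_0$ of Lemma B.1. For a small constant $\lambda>0$, put $\lambda_r=\lambda^{L+1-\#r}$ and
$$\mathsf A[g,v]=-\ddot l_{\eta_0}[g_0,v_0]+\sum_r\lambda_r\mu[g_r,C_rv],\qquad\mathsf S[g]=\dot l_{\eta_0}[g_0]-\sum_r\lambda_r\mu[g_r,D_r\eta_0].$$
Let $u=(\eta^*-\eta_0,((I-D_r)\eta_r^*)_r)$, so that $D_r\eta_0+C_ru=\eta_r^*$. Since $E\mu[g_r,\eta_r^*]=0$, Condition A.1(iii) holds with the same $\Delta$ as in (B.1). By regularity,
$$E\mu[g_r,C_rg]\ge c\|g_r\|^2-C\Big(\|g_0\|^2+\sum_{t\supsetneq r}\|g_t\|^2\Big).$$
We have $\lambda_r\le\lambda$, and $\lambda_r\le\lambda\lambda_t$ for $t\supsetneq r$. For small $\lambda$ the negative terms are therefore absorbed, and $\|g\|^2\lesssim\langle g,Ag\rangle$. The remaining parts of Condition A.1 follow from Condition 2.2 and the regularity of $\mu$.

Set $\tilde\eta_s=D_s\eta_0+C_s\tilde u$. Then $\tilde\eta_s-\eta_s^*=C_sZ+C_sB$, and Theorem 2.1 follows from Theorem A.1(a) and Lemma B.1.

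If $\gamma\ge\kappa$, take $\hat\eta_s=Q_j\tilde\eta_s$ with $2^j\asymp n^{1/(2q+k)}$. Theorem 2.1 and (A.1) give
$$\|\hat\eta_s-\eta_s^*\|^2=O_P(2^{jk}/n+2^{-2jq}+n^{-2\gamma}+n^{-1})=O_P(n^{-2\kappa}).$$

If $\gamma<\kappa$, choose $\epsilon>0$ with $(1-\epsilon)\kappa>\gamma$. Take $\hat\eta_s=Q_j(D_s\eta_0+C_s\bar u)$ with $2^j\asymp n^{(1-\epsilon)/(2q+k)}$. Let $\varphi_1,\dots,\varphi_m$ be an orthonormal basis of $Q_j\mathbb H_s$. By (A.1), Theorem A.1(b) applies to $Gx=C_s^*\sum_ax_a\varphi_a$, and gives
$$\|\hat\eta_s-\eta_s^*\|^2=O_P\big(n^{-2(1-\epsilon)\kappa}+n^{-2\gamma}e^{-c\sqrt{\log n}}+\epsilon_n^4+n^{-2\gamma-2c}\big).$$
Since $\gamma<1/2$, every term other than the second is smaller than $n^{-2\gamma}$ by a power of $n$. ∎

### Proof of Theorem 2.3

We use a one-step correction with cross-fitting, as in Chernozhukov et al. (2018). Split the sample into three equal parts.

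From the first part compute $\eta_0$, and then $\tilde u$ for the system (B.1). Put $\tilde h=Q_j\tilde u$ with $N_j\asymp n^{1/(2\gamma)}$. Since $\gamma>1/2$, Theorem A.1(a) and Lemma B.1 give
$$\|\tilde h-h-Q_jZ\|=O_P(n^{-1/2}),\qquad\|\Delta\|=o_P(n^{-1/2}),\qquad\|h\|_4+\|\tilde h\|=O_P(n^{-c}).$$

From the second part compute another pilot. On fresh data, average $-\ddot l$ at this pilot over the space $Q_{j'}\mathbb H$, where $N_{j'}\asymp\log n$. By (A.3) and Condition 2.2(iii), the resulting operator $\hat H$ differs from $Q_{j'}HQ_{j'}$ by $o_P(1)$ in norm. Let $\hat\alpha=\hat H^{-1}Q_{j'}g$, or zero if $\hat H$ is singular. The operator $H$ is positive definite, and the union of the spaces $Q_{j'}\mathbb H$ is dense in $\mathbb H$. Hence, with $\alpha=H^{-1}g$,
$$\|\hat\alpha-\alpha\|=o_P(1),\qquad\|\hat\alpha\|_\infty=O_P(\sqrt{\log n}).$$

Let $\hat T_3$ be $\langle g,\eta_0+\tilde h\rangle$ plus the average over the third part of
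$$\hat\phi=\dot l_{\eta_0}[\hat\alpha]+\ddot l_{\eta_0}[\hat\alpha,\tilde h].$$
Given the first two parts, the mean of $\hat T_3-T$ is $\langle g-A\hat\alpha,\tilde h-h\rangle+\langle\hat\alpha,\Delta\rangle$. Condition 2.2(iii) gives $\|g-A\hat\alpha\|=o_P(1)$. This vector depends only on $\eta_0$ and the second part, and the variance bound for $Z$ holds conditionally on both. The conditional mean is therefore $o_P(n^{-1/2})$.

By Condition 2.2(i) and (ii),
$$\|\hat\phi-\dot l_{\eta^*}[\alpha]\|_{L_2(P)}\lesssim\|\hat\alpha-\alpha\|+\|\hat\alpha\|_\infty(\|h\|+\|\tilde h\|)=o_P(1).$$
By Chebyshev's inequality, $\hat T_3-T$ equals the average of $\dot l_{\eta^*}[\alpha]$ over the third part, up to $o_P(n^{-1/2})$. Rotate the three parts and average the results to obtain $\hat T$. The last display also shows that the sample mean of $\hat\phi^2$ is consistent for the variance. ∎

### Proof of Corollary 2.1

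Put $\delta_n=n^{-2q/(4q+k)}$ and $2^j\asymp n^{2/(4q+k)}$. Compute $\tilde\eta_s$ and $\tilde\eta_s'$ from separate halves of the sample, and let $V=\langle Q_j\tilde\eta_s,Q_j\tilde\eta_s'\rangle$. By independence and Theorem 2.1, $E\langle Q_jZ_s,Q_jZ_s'\rangle^2\lesssim2^{jk}/n^2\asymp\delta_n^4$. Moreover, $\|B_s\|+\|B_s'\|=O_P(\delta_n)$. Bounding each term with a single noise factor by conditioning on the other half, we obtain
$$V=\|Q_j\eta_s^*\|^2+O_P(\delta_n\|Q_j\eta_s^*\|+\delta_n^2).$$
Since $\|\eta_s^*-Q_j\eta_s^*\|\lesssim\delta_n$, it suffices to reject when $V$ exceeds a large multiple of $\delta_n^2$. ∎

## Appendix C. Proof of Theorem 3.1

For (3.1), restrict to uniform $\mathbf X$ and $E(Y|\mathbf X)=b'(\eta(\mathbf X))$, with $\eta\in D_sL_2$ small in supremum norm. Then $\eta_s^*=\eta$, and Kullback–Leibler divergences are at most a constant times squared $L_2$ distances. The classical argument of Stone (1982) applies; see also Chapter 2 of Tsybakov (2009). For $k\ge1$, use bumps of width $n^{-1/(2q+k)}$ and height $cn^{-\kappa}$ that integrate to zero in each nonparametric coordinate of $s$, multiplied by $2u_i-1$ for each linear coordinate. For $k=0$, use $\pm cn^{-1/2}\psi$.

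The rest of this appendix proves (3.2).

**The distributions.** Take $t$ from Condition 3.1, and note that $s\setminus t\ne\emptyset$. Put $K=\lceil\sqrt{\log n}\rceil$ and $J=\lceil(ne^{2K})^{1/d}\rceil$. Divide $[0,1]^t$ into $N=J^d$ equal cubes, indexed by $z$.

Fix smooth functions $\phi\ne0$ and $\chi$, bounded by one and compactly supported in the open unit cube. We require that $\phi$ integrate to zero in each coordinate, that $\int\chi=0$, and that $\chi=1$ on the support of $\phi$. Let $\phi_z$ and $\chi_z$ be their copies on cube $z$, and put $\Phi=\sum_z\phi_z$. For $a_z\in[-1,1]$ and $\tau_z\in\{-1,1\}$, define
$$f=1+\varepsilon\sum_za_z\chi_z+\varepsilon\psi\Phi,\qquad w=\rho\sum_z\tau_z\phi_z,\qquad\rho=c_0J^{-p},$$
where $\varepsilon$ and $c_0$ are small constants.

Let $\nu$ be the distribution on $\{y_0,y_1\}$ with mean $b'(0)$. Give $(\mathbf X,Y)$ the density
$$f(\mathbf u)+w(\mathbf u)\{y-b'(0)\}/\mathrm{Var}(\nu) \tag{C.1}$$
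relative to the product of Lebesgue measure and $\nu$. This is positive for large $n$. Then $\mathbf X$ has density $f$, and $E(Y|\mathbf X)=b'(0)+w/f$. Integrating out a coordinate in $s\setminus t$ shows that the $t$-marginal of $f$ is $1+\varepsilon\sum_za_z\chi_z$. In particular, each cube has probability $1/N$.

**Membership in $\mathcal P$.** For a multi-index $\alpha$, let $|\alpha_t|$ be its total order in the coordinates of $t$. The norm
$$\|g\|_*=\sum_{|\alpha|\le\lceil q\rceil}J^{-|\alpha_t|}\|\partial^\alpha g\|_\infty/\alpha!$$
makes $C^{\lceil q\rceil}(\mathcal U)$ a Banach algebra. Uniformly in $J$, each $D_r$ is bounded in this norm, $\|f-1\|_*\lesssim\varepsilon$ and $\|w\|_*\lesssim\rho$. Interpolation gives $\|g\|_{(p)}\lesssim J^p\|g\|_*$. If $g$ does not depend on the coordinates of $t$, then $\|g\|_{(q)}\lesssim\|g\|_*$.

Write $\Pi=\sum_{r\in\mathcal S}D_r$ and $b'(x)=b'(0)+b_2x+\mathcal R(x)$, where $b_2>0$ and $\mathcal R$ is a power series starting at order two. Since $w\in\mathbb H$, the score equation for $\eta\in\mathbb H$ is
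$$b_2\eta=w-\Pi\{b_2(f-1)\eta+f\mathcal R(\eta)\}. \tag{C.2}$$
For small $\varepsilon$ and large $n$, the right side divided by $b_2$ is a contraction of the ball $\|\eta\|_*\le C\rho$ in $\mathbb H$. Its fixed point is $\eta^*$, by concavity.

Let $\mathcal D_r\eta$ denote the $r$-component of $\eta$. For the Lebesgue decomposition, $\mathcal D_r=D_r$. For the theoretical decomposition, $\mathcal D_r\eta=C_rv$ in the notation of (B.2), where $v_0=\eta$ and
$$v_r=-\sum_{r'\subsetneq r}D_{r'}\{(f-1)C_rv\}.$$
For small $\varepsilon$, this linear system in $(v_r)$ is a contraction in both $\|\cdot\|$ and $\|\cdot\|_*$. Hence
$$\|\mathcal D_r\eta-D_r\eta\|\lesssim\varepsilon\|\eta\|,\qquad\|\mathcal D_r\eta\|_*\lesssim\|\eta\|_*. \tag{C.3}$$
It follows that $\|\eta_r^*\|_{(p)}\lesssim c_0$ for every $r$, and that $\|\eta_s^*\|_{(q)}\lesssim\rho$ if $s\cap t=\emptyset$. For small $c_0$, all of these distributions belong to $\mathcal P$.

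**Two priors.** Under prior $\sigma\in\{0,1\}$, let the pairs $(a_z,\tau_z)$ be independent and identically distributed, with
$$a_z=\cos\vartheta,\qquad\vartheta\text{ uniform on }[0,\pi],\qquad E(\tau_z|\vartheta)=\sigma\cos K\vartheta .$$
Since $\tau_z^2=1$ and $\cos K\vartheta$ is orthogonal to the polynomials in $\cos\vartheta$ of degree less than $K$, the priors have the same moments of total degree at most $K$.

On cube $z$, the density (C.1) is affine in $(a_z,\tau_z)$. The two mixture densities of the sample therefore coincide whenever no cube holds more than $K$ observations. Their total variation distance is at most
$$N\binom n{K+1}N^{-K-1}\le n(n/N)^K\le ne^{-2K^2}\le1/n. \tag{C.4}$$

Put $\theta_z=\tau_z/(1+\varepsilon a_z)$ and $\zeta=(1-\sqrt{1-\varepsilon^2})/\varepsilon\in(0,1)$. The Fourier expansion of the Poisson kernel gives
$$\bar\theta_\sigma:=E\theta_z=\sigma(-\zeta)^K/\sqrt{1-\varepsilon^2}. \tag{C.5}$$

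**Separation.** Let $\eta_1=(\rho/b_2)\sum_z\theta_z\phi_z\in\mathbb H_t$. Both $\eta_1$ and its product with the $t$-marginal of $f$ integrate to zero in each coordinate of $t$. So $\eta_1$ is a pure $t$-component in either decomposition, and $\mathcal D_s\eta_1=0$.

Define $A\eta=\Pi(f\eta)$ on $\mathbb H$, so that $\|A-I\|\le2\varepsilon$. Equation (C.2) and a direct calculation give
$$b_2A\eta^*=w+O(\rho^2),\qquad b_2A\eta_1=w+\varepsilon\rho\,\Pi\Big(\psi\sum_z\theta_z\phi_z^2\Big),$$
where the remainder is measured in $L_2$. Hence
$$\eta_s^*=-\frac{\varepsilon\rho}{b_2}\,\mathcal D_sA^{-1}\Pi\Big(\psi\sum_z\theta_z\phi_z^2\Big)+O(\rho^2). \tag{C.6}$$

Let $\Gamma=\psi\sum_z(\theta_z-\bar\theta_\sigma)\phi_z^2$. We claim that $E\|\Pi\Gamma\|^2\lesssim1/J$. Because $s\cup t\notin\mathcal S$, each $r\in\mathcal S$ omits some coordinate $i\in s\cup t$, and then $D_r\Gamma=D_rI_i\Gamma$. If $i\notin t$, then $I_i\Gamma=0$. If $i\in t$, the value of $I_i\Gamma$ at each point is a sum of $J$ independent centered terms of size $O(1/J)$. This proves the claim.

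By (C.3), the bound on $A-I$ and $D_s\psi=\psi$,
$$\langle\psi,\mathcal D_sA^{-1}\Pi(\psi\Phi^2)\rangle=\int\psi^2\Phi^2+O(\varepsilon),\qquad\int\psi^2\Phi^2\to\|\psi\|^2\|\phi\|^2>0 .$$
For a sufficiently small fixed $\varepsilon$, the left side is therefore bounded below by a positive constant.

Both $J^{-1/2}$ and $\rho$ are $o(\zeta^K)$, since $\zeta^K=n^{-o(1)}$. By (C.5) and (C.6), $\langle\psi,\eta_s^*\rangle=o_P(\rho\zeta^K)$ under prior $0$. Under prior $1$, $|\langle\psi,\eta_s^*\rangle|\ge c\rho\zeta^K$ with probability tending to one.

Given an estimate $\hat T$, decide for prior $1$ when $|\hat T|\ge c\rho\zeta^K/2$. By (C.4), the two error probabilities sum to at least $1-1/n$. Under one of the priors, the estimation error thus exceeds $c\rho\zeta^K/4$ with probability at least $1/2-o(1)$. Since $c\rho\zeta^K/4\ge n^{-p/d}e^{-C\sqrt{\log n}}$ for large $C$, this proves (3.2). The remaining assertions follow from Theorem 2.2 and the Cauchy–Schwarz inequality. ∎

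## Appendix D. Proof of Proposition 3.1

Write $J=J_n$. Let $n_z$ be the number of observations in interval $z$, and let $\bar\xi_z$ be their mean value of $\xi$. Then $\hat\beta=U/V$, where
$$U=\sum_z\sum_{i\in z}(\xi_i-\bar\xi_z)Y_i,\qquad V=\sum_z\sum_{i\in z}(\xi_i-\bar\xi_z)^2\le n .$$
Replacing one observation changes $U$ by at most $8$, so $\mathrm{Var}\,U\lesssim n$ by the Efron–Stein inequality. Also,
$$EU=\sum_zE(n_z-1)_+\,\mathrm{Cov}(\xi,Y|z).$$
Since $n^{1/(p+1)}/\sqrt n\to\infty$, it suffices to find $P\in\mathcal P$ with $\beta^*=0$ and $|EU|\ge cn^{1/(p+1)}$.

Suppose $J\le n^{1/(p+1)}$. With $\Phi$ built on the $J$ intervals as in Appendix C, take $f=1+\xi\Phi/2$ and $E(Y|\mathbf X)=c_0J^{-p}\Phi$. Then $\beta^*=0$ and $\mathrm{Cov}(\xi,Y|z)=c_0J^{-p}\|\phi\|^2/6$. Hence $EU\ge c(n-J)J^{-p}$, as required.

Suppose $J>n^{1/(p+1)}$. On $\lfloor J/2\rfloor$ intervals take $f=1/2$ and $E(Y|\mathbf X)=3\xi/4$. On as many others take $f=3/2$ and $E(Y|\mathbf X)=-\xi/4$. On any remaining interval take $f=1$ and $E(Y|\mathbf X)=0$. Then $\eta^*=0$. With $x=1/(2J)$,
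$$EU=-\tfrac1{12}\lfloor J/2\rfloor\{2-3(1-x)^n+(1-3x)^n\}.$$
The expression in braces increases with $x\in(0,1/3)$. At $x=1/(2n)$ it tends to $2-3e^{-1/2}+e^{-3/2}>0$. Thus $|EU|\ge cJ$. ∎
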